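# Strong Gaussian approximation for U-statistics up to a rotation, in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once $d$ is comparable to the sample size $n$, the sequential process of a $d$-dimensional U-statistic cannot in general be coupled with its Gaussian counterpart in the Euclidean norm. We ask whether the obstruction lies in the shape of the path or only in its orientation. We consider i.i.d. data and kernels of order two whose first projection has $q>2$ moments and whose degenerate part has two. We construct a coupling in which, after one random orthogonal transformation, the two paths differ by at most
$$n^{1/q-1/2}\min(d,\sqrt n)^{(1/2-2/q)_+}$$
in units of the moment bounds, up to a factor $\log^{5/2}n$. A lower bound shows that this is the worst-case rate for all $n$, $d$ and $q$, up to the same factor. In particular, four moments give $n^{-1/4}$ in every dimension, and this exponent cannot be improved even for the spatial Kendall's tau matrix. Under four moments and a lower bound on the largest covariance eigenvalue, we deduce that a jackknife-calibrated CUSUM test has the correct asymptotic size however fast $d$ grows.

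**Keywords:** change point test, orthogonal invariance, strong Gaussian approximation, U-statistics, Wiener spiral

## 1 Introduction

Many robust measures of dispersion and dependence have the form $\theta=\mathbb E h(X_1,X_2)\in\mathbb R^d$ and are estimated by U-statistics (Hoeffding, 1948). Their dimension easily exceeds the sample size. The spatial Kendall's tau matrix of $p$ variables, for instance, has $d=p^2$ entries.

Sequential inference for $\theta$ rests on a Gaussian approximation of the centered and scaled process $(T_k)$ of U-statistics computed from the first $k$ observations. Li, Cai and Hu (2026) couple this process with a Gaussian partial-sum process $(W_k)$. Their bound on $\max_k\|T_k-W_k\|$ has order $B\sqrt{\log n}\,(d/n)^{1/4-1/(2q)}$, where $B$ bounds the $L^q$ norm of the first projection. Some restriction on $d$ is unavoidable for this distance. However, their change-point statistic does not change when the whole path is rotated. This suggests asking how small one can make
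$$\min_{Q\in O(d)}\ \max_{2\le k\le n}\|T_k-QW_k\|.\tag{1}$$
We use the word rotation for any element of $O(d)$.

Earlier strong approximations take $Q=I$. The optimal rates in fixed dimension go back to Komlós, Major and Tusnády (1975, 1976) and Einmahl (1989). In Hilbert space, the rates of Götze and Zaitsev (2012) depend on the decay of the covariance eigenvalues. In growing dimension, Zhai (2018) and Eldan, Mikulincer and Zhai (2020) couple a single sum, and Mies and Steland (2023) obtain the sequential bound used by Li, Cai and Hu. Recently, Fang et al. (2026, Theorem 2.3) proved a sequential bound of order $n^{-1/4}\log n$ with a universal constant and a distribution-dependent trace factor. No bound with $Q=I$ can tend to zero uniformly in $d$ under a moment bound alone, as Theorem 2(ii) below records.

A second line of work approximates the law of one functional at a time. See Chen (2018) for maxima of U-statistics, Chakraborty and Das (2026) for their Hilbert norm at the terminal time, and Wu (2026) for Euclidean moving sums.

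The work closest to (1) is geometric. Hall, Marron and Neeman (2005) observed that the randomness of a very high-dimensional sample can be almost entirely a rotation. Kabluchko and Marynych (2022) proved that a random walk whose variance is spread over many directions converges, up to isometry, to a deterministic curve, the Wiener spiral. Their theorem gives no rate and requires every direction to be negligible. To our knowledge, (1) has not been studied as a coupling problem.

We determine the worst-case size of (1) up to logarithms, for i.i.d. data under the moment conditions (A1)–(A2) below. For $2<q\le4$ it is $n^{1/q-1/2}$, the optimal *one-dimensional* rate, whatever the value of $d$. For $q>4$ it increases with $d$ until $d\asymp\sqrt n$ and then stays at $n^{-1/4}$. The exponent $1/4$ is familiar from the Skorokhod embedding (Strassen, 1967), where it is a limitation of the method. Here no coupling can beat it uniformly in $d$.

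The proof splits the covariance spectrum at the square of the target error. Above this level we construct an ordinary coupling, whose error is governed by a weighted fourth moment. Below it, even two independent paths nearly coincide after a rotation. The lower bound compares the number of rotated lattice paths with Gaussian small-ball probabilities.

Section 2 states the upper and lower bounds. Section 3 treats resampling and change-point testing, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Main results

### 2.1 Preliminaries

Throughout, $n\ge16$, $L=\log(en)$, and $\|\cdot\|$ is the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants. Probability spaces may be enlarged.

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$, and let $h$ be a symmetric kernel with values in $\mathbb R^d$. Put
$$g(x)=\mathbb E h(x,X_2)-\theta,\qquad f(x,y)=h(x,y)-g(x)-g(y)-\theta,\qquad \Sigma=\operatorname{Cov}g(X_1).$$
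Let $U_k=\binom k2^{-1}\sum_{i<j\le k}h(X_i,X_j)$ and $M_k=\sum_{i<j\le k}f(X_i,X_j)$. The Hoeffding decomposition reads
$$T_k:=\frac{k}{2\sqrt n}(U_k-\theta)=\frac1{\sqrt n}\sum_{i\le k}g(X_i)+\frac{M_k}{\sqrt n\,(k-1)}.\tag{2}$$
A *Gaussian counterpart* is any process $W_k=n^{-1/2}\sum_{i\le k}Z_i$ with i.i.d. $Z_i\sim\mathcal N(0,\Sigma)$. We assume:

- **(A1)** For some $2<q\le\infty$ and $B>0$, the $L^q$ norm of $\|g(X_1)\|$ is at most $B$.
- **(A2)** $\mathbb E\|f(X_1,X_2)\|^2\le D^2$.

The following kernels are those considered by Li, Cai and Hu (2026).

**Example 1 (Coordinatewise dispersion).** For $h_\ell(x,y)=\cos(x_\ell-y_\ell)$, the assumptions hold with $q=\infty$ and $B,D=O(\sqrt d)$. For Gini's kernel $h_\ell(x,y)=|x_\ell-y_\ell|$, they hold with $q=4$ and $B,D=O(\sqrt d)$ if the coordinates have uniformly bounded fourth moments.

**Example 2 (Spatial Kendall's tau matrix).** Let $h(x,y)=\operatorname{vec}\{(x-y)(x-y)^\top\}/\|x-y\|^2$, with $h(x,x)=0$. Then $q=\infty$, $B=2$ and $D=1$ are admissible for every $p$ and every distribution.

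### 2.2 Sequential Gaussian approximation up to a rotation

Define
$$\rho=\rho(n,d,q)=\begin{cases}n^{1/q-1/2},&2<q\le4,\\ n^{1/q-1/2}d^{1/2-2/q},&q>4,\ d<\sqrt n,\\ n^{-1/4},&q>4,\ d\ge\sqrt n.\end{cases}$$

**Theorem 1.** *Under (A1)–(A2), there are a Gaussian counterpart $W$ and a random $Q\in O(d)$ such that*
$$\mathbb E\max_{2\le k\le n}\|T_k-QW_k\|\le CB\rho L^{5/2}+CD\sqrt{L/n}.$$
*Moreover, $Q$ fixes every eigenvector of $\Sigma$ whose eigenvalue exceeds $4B^2\rho^2$.*

Nothing further is assumed about $d$ or $\Sigma$, and the same $Q$ serves at all times. The matrix $Q$ depends on both paths, so $QW$ need not be Gaussian. Its role is to compare invariant functionals. If $\Phi$ is rotation invariant and $1$-Lipschitz for the uniform norm, then $|\Phi(T)-\Phi(W)|\le\max_k\|T_k-QW_k\|$, simultaneously for all such $\Phi$.

Two propositions carry the proof. The first handles the directions of large variance.

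**Proposition 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a Euclidean space, with invertible covariance $\Gamma$. Put $y=(\xi_1-\xi_2)/\sqrt2$, and suppose that*
$$\|\xi_1\|\le\tau\ \text{ a.s.},\qquad \mathbb E\big[\|y\|^2\,y^\top\Gamma^{-1}y\big]\le\tau^2.$$
*Then there are i.i.d. $G_i\sim\mathcal N(0,\Gamma)$ with $\mathbb E\max_{k\le n}\|\sum_{i\le k}(\xi_i-G_i)\|\le C\tau L^{5/2}$.*

The second quantifies the rigidity found by Kabluchko and Marynych (2022).

**Proposition 2.** *Let $(\zeta_i)_{i\le n}$ and $(\zeta_i')_{i\le n}$ be two centered i.i.d. sequences in a Euclidean space $\mathcal H$, with any joint law. Suppose that*
$$n\|\operatorname{Cov}\zeta_1\|_{\rm op}\le\tau^2,\qquad n\,\mathbb E\|\zeta_1\|^4\le\tau^4,$$
*and likewise for $\zeta_1'$. Put $\sigma^2=\mathbb E\|\zeta_1\|^2$ and $\sigma'^2=\mathbb E\|\zeta_1'\|^2$. Then some random rotation $Q$ of $\mathcal H$ satisfies*
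$$\mathbb E\max_{k\le n}\Big\|\sum_{i\le k}(\zeta_i-Q\zeta_i')\Big\|\le C\tau L^2+C\sqrt n\,|\sigma-\sigma'|.$$

### 2.3 Lower bounds

**Theorem 2.** *Let $d\ge1$ and $2<q\le\infty$. In (i) and (ii), take $h(x,y)=x+y$ on $\mathbb R^d$, so that $D=0$.*

*(i) There is a distribution satisfying (A1) with $B=1$ such that every Gaussian counterpart and every random $Q\in O(d)$ satisfy*
$$\mathbb E\max_{2\le k\le n}\|T_k-QW_k\|\ge c\rho.$$

*(ii) There is a distribution satisfying (A1) with $B=1$ such that every Gaussian counterpart satisfies*
$$\mathbb E\|T_n-W_n\|\ge c\min(d/n,1)^{1/2-1/q}.$$

*(iii) Take the kernel of Example 2, with $p=\lfloor\sqrt n/2\rfloor$ and $X_1$ uniform on $\{\pm e_1,\dots,\pm e_p\}$. For all large $n$, the expectation in (i) is at least $cn^{-1/4}$ for every $W$ and $Q$.*

Part (i) shows that Theorem 1 is optimal over its class, up to $L^{5/2}$, when $D=O(B)$. Part (ii) is a version of the lattice obstruction of Zhai (2018) and measures what the rotation gains.

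For example, let $q=4$ and $B,D\asymp\sqrt d$, as in Example 1. The bound of Li, Cai and Hu vanishes for $d=o(n^{1/5-\gamma})$ with $\gamma>0$. By (ii), no unrotated coupling works over the whole class beyond $d=o(n^{1/3})$. The bound of Theorem 1 vanishes for $d=o(n^{1/2}L^{-5})$, and its ratio to $B$ vanishes for every $d$. In Example 2 the error itself is $O(n^{-1/4}L^{5/2})$, for all $p$ and all distributions.

## 3 Statistical applications

### 3.1 Application to Gaussian resampling

The jackknife estimator of $\Sigma$ is
$$\widehat\Sigma=\frac1n\sum_{i=1}^n\widehat g_i\widehat g_i^\top,\qquad \widehat g_i=\frac1{n-1}\sum_{j\ne i}h(X_i,X_j)-U_n.$$
Its rank is at most $n$, so its range may miss most of the variance of $g(X_1)$. It nevertheless generates paths of the right shape.

**Theorem 3.** *Assume (A1) with $q=4$ and (A2). There are sequences $(\widehat Z_i)$ and $(Z_i)$ that, given the data, are i.i.d. $\mathcal N(0,\widehat\Sigma)$ and i.i.d. $\mathcal N(0,\Sigma)$ respectively, and a random $Q\in O(d)$, such that their partial sums $\widehat W_k$ and $W_k$, scaled by $n^{-1/2}$, satisfy*
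$$\mathbb E\max_{k\le n}\|\widehat W_k-QW_k\|\le CBn^{-1/4}L^2+CDn^{-1/2}.$$

### 3.2 Application to change point analysis

Let $U_k^*$ be the U-statistic of $X_{k+1},\dots,X_n$. The test of Li, Cai and Hu (2026) uses
$$\mathcal T_n=\max_{2\le k\le n-2}\sqrt n\,\frac kn\Big(1-\frac kn\Big)\|U_k-U_k^*\|.$$
We simulate its critical value on the same time grid. Let $\widehat q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile, given the data, of $\widehat{\mathcal T}_n=2\max_{2\le k\le n-2}\|\widehat W_k-(k/n)\widehat W_n\|$.

**Corollary 1.** *Let the data be i.i.d., with distribution, kernel and dimension allowed to depend on $n$. Assume (A1) with $q=4$, (A2) with $D=O(B)$, and*
$$\frac{\|\Sigma\|_{\rm op}}{B^2\,n^{-1/4}L^{7/2}}\to\infty.\tag{3}$$
*Then $\mathbb P(\mathcal T_n>\widehat q_{1-\alpha})\to\alpha$ for every $\alpha\in(0,1)$.*

For $q=4$, the calibration result of Li, Cai and Hu assumes $B^2\asymp d$, $d=o(n^{1/6-\gamma})$ and a smallest eigenvalue bounded away from zero. These conditions imply (3).

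**Examples 1 and 2 (continued).** In Example 1, condition (3) holds for any $d$ if a common factor makes $\|\Sigma\|_{\rm op}\asymp d$. In Example 2, it asks only that $\|\Sigma\|_{\rm op}\gg n^{-1/4}L^{7/2}$. In both cases the remaining variance may be spread over arbitrarily many directions.

## 4 Concluding remark

Under (A1)–(A2) with $D=O(B)$, the sequential U-statistic has the shape of its Gaussian counterpart in every dimension, up to an error $o(B)$. Only the orientation of its low-variance component fails to be Gaussian.

Three limitations remain. The upper and lower bounds differ by $\log^{5/2}n$, and we do not know whether any logarithm is needed. The theorem does not cover coordinatewise maxima, which are not rotation invariant. Finally, (3) serves only to turn a coupling error into a size guarantee, and we do not claim that it is necessary.

## Appendix: Proofs

### A.1 Standard inequalities

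For a sequence $v=(v_1,\dots,v_n)$ of vectors, write $\mathsf S_kv=v_1+\dots+v_k$ and $\|v\|_*=\max_k\|\mathsf S_kv\|$. We use four standard facts.

**(I1)** (Doob.) If the $v_i$ are independent and centered, then $\mathbb E\|v\|_*^2\le4\sum_i\mathbb E\|v_i\|^2$.

**(I2)** (Bernstein's inequality in Hilbert space, Pinelis, 1994, with a union bound.) Let each of $Y_1,\dots,Y_n$ be a sum of independent centered vectors of norm at most $b$, with $\mathbb E\|Y_k\|^2\le s^2$. Then $\mathbb E\max_k\|Y_k\|\le C(s\sqrt L+bL)$.

**(I3)** If $Y_1,\dots,Y_n$ are centered Gaussian vectors, then $\mathbb E\max_k\|Y_k\|^2\le CL\max_k\mathbb E\|Y_k\|^2$.

**(I4)** (Tropp, 2015, Theorem 6.1.1.) Let $Y$ be a sum of independent centered matrices of operator norm at most $1$, with at most $n$ rows and $n$ columns. If $\mathbb EYY^\top\preceq I$ and $\mathbb EY^\top Y\preceq I$, then $\mathbb E\|Y\|_{\rm op}\le CL$.

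The sequence $(M_k)$ is a martingale with $\mathbb E\|M_k\|^2\le k^2D^2/2$. Applying Doob's inequality on each range $2^j<k\le2^{j+1}$ gives the estimate behind Lemma 2.1 of Li, Cai and Hu (2026):
$$\mathbb E\max_{2\le k\le n}\frac{\|M_k\|^2}{(k-1)^2}\le CD^2L.\tag{4}$$

### A.2 Proof of Proposition 1

We embed each summand in a martingale, an idea due in this setting to Eldan, Mikulincer and Zhai (2020). Our embedding is the Wright–Fisher diffusion. The use of dyadic scales goes back to Komlós, Major and Tusnády, and Chatterjee (2012) uses Stein-type identities for strong embeddings.

**Step 1: reductions and smoothing.** By scaling and adding summands, assume $\tau=1/2$ and $n=2^J$. Replace $\xi_1$ by its conditional expectations on finer and finer finite partitions. The covariances and the weighted fourth moments converge. The laws of $(\xi_i)$ and $(G_i)$ converge in Wasserstein distance. We may therefore assume that $\xi_1$ takes finitely many values $x_a$, with probabilities $\mu_a$, and that $\mathbb E[\|y\|^2y^\top\Gamma^{-1}y]\le1$.

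By Kantorovich–Rubinstein duality, it suffices to prove $\mathbb E\phi(\xi)-\mathbb E\phi(G)\le CL^{5/2}$ for every $\phi$ that is $1$-Lipschitz for $\|\cdot\|_*$.

Put $N(v)=(\sum_k\|\mathsf S_kv\|^{2L})^{1/(2L)}$, so that $\|v\|_*\le N(v)\le2\|v\|_*$. Euclidean spaces embed isometrically in the Lebesgue space of exponent $2L$. The smoothness inequality of that space (Ball, Carlen and Lieb, 1994) therefore gives
$$N(u+z)^2+N(u-z)^2\le2N(u)^2+2(2L-1)N(z)^2.$$
Consider the infimal convolution $\psi_0(v)=\inf_u\{\phi(v-u)+N(u)^2/L^2\}$. It is $1$-Lipschitz for $\|\cdot\|_*$, and $\phi-L^2/4\le\psi_0\le\phi$. Using $u\pm z$ as competitors at $v\pm z$ gives
$$\psi_0(v+z)+\psi_0(v-z)-2\psi_0(v)\le16\|z\|_*^2/L.$$
Mollifying $\psi_0$ yields a smooth $\psi$, with bounded first and second derivatives, such that
$$|\psi-\phi|\le L^2,\qquad|\langle\nabla\psi,z\rangle|\le\|z\|_*,\qquad z^\top(\nabla^2\psi)z\le16\|z\|_*^2/L.\tag{5}$$
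The last bound is one-sided.

**Step 2: interpolation.** Let $\nu_1,\dots,\nu_n$ be independent neutral Wright–Fisher diffusions started at $\mu$ (Ethier and Kurtz, 1986, Chapter 10). Each is a continuous martingale in the probability simplex with
$$d\langle\nu_{ia},\nu_{ib}\rangle_t=(\nu_{ia}\mathbf 1_{a=b}-\nu_{ia}\nu_{ib})\,dt.$$
For an ordered pair $\omega=(a,b)$ with $a\ne b$, put
$$y_\omega=\frac{x_a-x_b}{\sqrt2},\qquad w_\omega=y_\omega^\top\Gamma^{-1}y_\omega,\qquad\pi_\omega=\mu_a\mu_b,\qquad\pi_{i\omega}=\nu_{ia}(t)\nu_{ib}(t).$$
Then $\sum_\omega\pi_\omega y_\omega y_\omega^\top=\Gamma$, and
$$\|y_\omega\|\le1,\qquad\sum_\omega\pi_{i\omega}\le1,\qquad\mathbb E\pi_{i\omega}=e^{-t}\pi_\omega,\qquad\sum_\omega\pi_\omega\|y_\omega\|^2w_\omega\le1.\tag{6}$$
The third relation follows from Itô's formula. It implies that $\nu_i(t)$ converges to a vertex, which is the vertex $a$ with probability $\mu_a$.

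The martingale $m_i(t)=\sum_a\nu_{ia}(t)x_a$ thus starts at $0$ and ends at a copy of $\xi_1$. The quadratic variation of $m=(m_1,\dots,m_n)$ has derivative
$$\mathbf A=\sum_{i,\omega}\pi_{i\omega}\,e_ie_i^\top\otimes y_\omega y_\omega^\top,\qquad\text{with mean}\quad\mathbf C=e^{-t}I_n\otimes\Gamma.$$
Let $\gamma$ be an independent standard Gaussian vector, and put $V(t)=m(t)+\mathbf C^{1/2}\gamma$. Then $V(0)$ has the law of $G$.

For a bounded random matrix $\mathbf F$ determined by the diffusions, Gaussian integration by parts gives
$$\mathbb E\langle\nabla^2\psi(V),\mathbf F\rangle=\mathbb E\langle\nabla\psi(V),\mathbf F\mathbf C^{-1/2}\gamma\rangle.$$
By (5) and (I3), it follows that
$$\big|\mathbb E\langle\nabla^2\psi(V),\mathbf F\rangle\big|\le C\sqrt L\;\mathbb E\max_k\|\mathsf S_k\mathbf F\mathbf C^{-1/2}\|_{\rm HS}.\tag{7}$$
Itô's formula and the same integration by parts with $\mathbf F=\mathbf C$ give
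$$\frac d{dt}\mathbb E\psi(V(t))=\frac12\mathbb E\langle\nabla^2\psi(V),\mathbf A-\mathbf C\rangle.\tag{8}$$

**Step 3: splitting by scale.** Fix $t$. For $0\le j\le J$, let $H_j$ be the orthogonal projection of $\mathbb R^n$ that subtracts the average on each dyadic block of length $2^j$. Put $H_{J+1}=I$, and note that $H_0=0$. The differences $\Delta_j=H_{j+1}-H_j$ are mutually orthogonal projections with $\|\Delta_je_i\|^2\le2^{-j}$.

Put $c_{jki}=\langle H_j\mathbf 1_{[1,k]},e_i\rangle$. For $j\le J$, the vector $H_j\mathbf 1_{[1,k]}$ is supported on one block. Hence, for all $0\le j\le J+1$,
$$|c_{jki}|\le1,\qquad\sum_ic_{jki}^2\le2^j,\qquad c_{0ki}=0.\tag{9}$$

Let $s(\omega)$ be the least $j\in\{0,\dots,J\}$ with $2^j\ge e^tw_\omega$, or $J+1$ if there is none. Define
$$\mathbf K=\sum_{i,\omega}\pi_{i\omega}\,H_{s(\omega)}e_ie_i^\top H_{s(\omega)}\otimes y_\omega y_\omega^\top,$$
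$$\mathbf M=\sum_{i,\omega}\pi_{i\omega}\sum_{j=s(\omega)}^J(H_j+H_{j+1})e_ie_i^\top\Delta_j\otimes y_\omega y_\omega^\top.$$
The symmetric part of $(H_j+H_{j+1})e_ie_i^\top\Delta_j$ is $H_{j+1}e_ie_i^\top H_{j+1}-H_je_ie_i^\top H_j$. Telescoping gives $\mathbf A=\mathbf K+(\mathbf M+\mathbf M^\top)/2$. Since the Hessian is symmetric, we may replace $\mathbf A-\mathbf C$ in (8) by
$$\mathbf K-\mathbb E\mathbf K+(\mathbf M-\mathbb E\mathbf M).$$

**Step 4: the terms $\mathbf K$ and $\mathbb E\mathbf K$.** We have
$$\operatorname{Tr}(\mathsf S_k\mathbf K\mathsf S_k^\top)=\sum_i\sum_\omega\pi_{i\omega}\,c_{s(\omega)ki}^2\,\|y_\omega\|^2,$$
a sum over $i$ of independent variables in $[0,1]$. If $s(\omega)\ge1$, then $2^{s(\omega)}\le2e^tw_\omega$. By (6) and (9), the sum therefore has mean at most $2$, and hence variance at most $2$. By (I2), its maximum over $k$ has mean at most $CL$. Since $\mathbf K\succeq0$, (5) and (I3) give
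$$\mathbb E\langle\nabla^2\psi(V),\mathbf K\rangle\le\frac{16}L\,\mathbb E\|\mathbf K^{1/2}\gamma'\|_*^2\le CL,$$
where $\gamma'$ is another independent standard Gaussian vector.

Next, $\bar{\mathbf K}:=\mathbb E\mathbf K=e^{-t}\sum_\omega\pi_\omega H_{s(\omega)}\otimes y_\omega y_\omega^\top$ satisfies $0\preceq\bar{\mathbf K}\preceq\mathbf C$. Therefore $\bar{\mathbf K}\mathbf C^{-1}\bar{\mathbf K}\preceq\bar{\mathbf K}$, and
$$\|\mathsf S_k\bar{\mathbf K}\mathbf C^{-1/2}\|_{\rm HS}^2\le\operatorname{Tr}(\mathsf S_k\bar{\mathbf K}\mathsf S_k^\top)\le2.$$
By (7), the contribution of $\bar{\mathbf K}$ is at most $C\sqrt L$ in absolute value.

**Step 5: the term $\mathbf M-\mathbb E\mathbf M$.** Write $\mathsf S_k\mathbf M\mathbf C^{-1/2}=\sum_iF_{ki}$, where $F_{ki}=\sum_\omega\pi_{i\omega}F_{ki\omega}$ and
$$F_{ki\omega}=e^{t/2}\sum_{j=s(\omega)}^J(c_{jki}+c_{j+1,k,i})\,(\Delta_je_i)^\top\otimes y_\omega y_\omega^\top\Gamma^{-1/2}.$$
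The terms with different $j$ are orthogonal, so
$$\|F_{ki\omega}\|_{\rm HS}^2\le e^t\|y_\omega\|^2w_\omega\sum_{j=s(\omega)}^J2^{-j}(c_{jki}+c_{j+1,k,i})^2.$$
By the choice of $s(\omega)$, this is at most $8$. By (9), its sum over $i$ is at most $6(J+1)e^t\|y_\omega\|^2w_\omega$. Jensen's inequality and (6) now give
$$\|F_{ki}\|_{\rm HS}\le\sqrt8,\qquad\sum_i\mathbb E\|F_{ki}\|_{\rm HS}^2\le6(J+1).$$
The $F_{ki}$ are independent over $i$, so (I2) yields $\mathbb E\max_k\|\sum_i(F_{ki}-\mathbb EF_{ki})\|_{\rm HS}\le CL$. By (7), the contribution of $\mathbf M-\mathbb E\mathbf M$ is at most $CL^{3/2}$.

**Step 6: conclusion.** The derivative (8) is thus at most $CL^{3/2}$ for every $t$. Integrate it up to $t_0=\log n$. The vectors $m_i(\infty)-V_i(t_0)$ are independent and centered, with second moment $2\operatorname{Tr}\Gamma/n$. By (I1), $\mathbb E\|m(\infty)-V(t_0)\|_*\le C$. Together with (5), this gives $\mathbb E\phi(\xi)-\mathbb E\phi(G)\le CL^{5/2}$. ∎

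### A.3 Proof of Proposition 2

**Step 1: reductions.** Adding summands and rescaling, assume that $n$ is a power of two and $\tau=1$. Replace $\zeta_i$ by the centered version of $\zeta_i\mathbf 1\{\|\zeta_i\|\le1\}$. The removed part has second moment at most $1/n$. So the path changes by at most $2$ in expected uniform norm, $\sqrt n\sigma$ changes by at most $1$, and the covariance does not increase. After dividing by $2$, we may assume
$$\|\zeta_i\|\le1,\qquad\operatorname{Cov}\zeta_i\preceq I/n,\qquad\mathbb E\|\zeta_i\|^4\le1/n,$$
and the same for $\zeta'_i$.

Let $\bar m$ be the largest power of two not exceeding $\min(n,\dim\mathcal H)$. Then $n\sigma^2\le2\bar m$.

**Step 2: block sums are almost orthogonal.** We use the decoupling method for matrices with independent columns (Vershynin, 2012). Fix a power of two $m\le\bar m$. Let $Y$ be the matrix whose columns $Y_1,\dots,Y_m$ are the sums of the $\zeta_i$ over consecutive blocks of length $\ell=n/m$. Put
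$$a=\ell\sigma^2,\qquad x=\mathbb E\|Y^\top Y-aI\|_{\rm op},\qquad\eta_m=\|(Y^\top Y)^{1/2}-\sqrt a\,I\|_{\rm op}.$$
The diagonal entries of $Y^\top Y$ have mean $a$, and
$$\operatorname{Var}\|Y_b\|^2\le\ell\,\mathbb E\|\zeta_1\|^4+2\ell^2\operatorname{Tr}\{(\operatorname{Cov}\zeta_1)^2\}\le(1+2a)/m.$$
Their largest deviation from $a$ therefore has mean at most $\sqrt{1+2a}$.

The off-diagonal part of $Y^\top Y$ is four times the average, over all $S\subset\{1,\dots,m\}$, of the block $Y_S^\top Y_{S^c}$ padded with zeros. Fix $S$, condition on $Y_S$, and let $\Pi$ project onto its column space. Then
$$\|Y_S^\top Y_{S^c}\|_{\rm op}\le\|Y_S\|_{\rm op}\|\Pi Y_{S^c}\|_{\rm op}.$$
The matrix $\Pi Y_{S^c}$ is a sum of independent matrices $\Pi\zeta_ie_{b(i)}^\top$, where $b(i)$ is the block containing $i$. In a basis of the range of $\Pi$, it has at most $m$ rows. Its two variance matrices have norms at most $n\cdot n^{-1}=1$ and $\ell\cdot m/n=1$. By (I4),
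$$x\le\sqrt{1+2a}+CL\sqrt{a+x},\qquad\text{so}\qquad x\le C(L\sqrt a+L^2).$$
Since $\mathbb E\eta_m\le\min(x/\sqrt a,\sqrt x)$, treating $a\ge L^2$ and $a<L^2$ separately gives
$$\mathbb E\eta_m\le CL.\tag{10}$$

**Step 3: one isometry for all scales.** Define $\mathcal Yu=\sum_iu_i\zeta_i$ for $u\in\mathbb R^n$. Let $\mathcal V_m$ consist of the vectors that are constant on each of the $m$ blocks. The singular values of $\mathcal Y$ on $\mathcal V_m$ lie within $\delta_m=\sqrt{m/n}\,\eta_m$ of $\sigma$.

Let $v_1,\dots,v_{\bar m}$ be the Haar basis of $\mathcal V_{\bar m}$, ordered so that $v_1,\dots,v_m$ span $\mathcal V_m$. Apply Gram–Schmidt to $\mathcal Yv_1,\dots,\mathcal Yv_{\bar m}$, making a measurable choice whenever a residual vanishes. This produces orthonormal vectors $o_1,\dots,o_{\bar m}\in\mathcal H$. We claim that
$$\|\mathcal Yv_l-\sigma o_l\|\le11\delta_m\qquad(l\le m).\tag{11}$$

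If $\delta_m\ge\sigma/2$, the left side is at most $2\sigma+\delta_m\le5\delta_m$. Otherwise, every unit vector $v$ in the span of $v_1,\dots,v_{l-1}$ satisfies
$$\|\mathcal Yv\|\ge\sigma/2,\qquad|\langle\mathcal Yv_l,\mathcal Yv\rangle|\le2\sigma\delta_m+\delta_m^2\le5\sigma\delta_m/2.$$
So the projection of $\mathcal Yv_l$ onto the span of $o_1,\dots,o_{l-1}$ has norm at most $5\delta_m$. Its coefficient on $o_l$ is then within $6\delta_m$ of $\sigma$. This proves (11).

Let $O:\mathcal V_{\bar m}\to\mathcal H$ be the isometry $v_l\mapsto o_l$, and let $\chi_k$ be the projection of $\mathbf 1_{[1,k]}$ onto $\mathcal V_{\bar m}$. For each power of two $m\le\bar m$, at most one index $l\in(m/2,m]$ has $\langle\chi_k,v_l\rangle\ne0$. That coefficient is at most $\sqrt{n/m}$ in absolute value. By (11),
$$\max_k\|\mathcal Y\chi_k-\sigma O\chi_k\|\le11\sum_m\eta_m.$$
Furthermore, $\mathsf S_k\zeta-\mathcal Y\chi_k$ is a sum over one block of length $n/\bar m$, with coefficients in $[-1,1]$. Its second moment is at most $n\sigma^2/\bar m\le2$. By (I2) and (10),
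$$\mathbb E\max_k\|\mathsf S_k\zeta-\sigma O\chi_k\|\le CL^2.$$
Construct $O'$ from $\zeta'$ in the same way, and choose a rotation $Q$ measurably with $QO'=O$. Since $\|\chi_k\|\le\sqrt n$, the triangle inequality finishes the proof. ∎

### A.4 Proof of Theorem 1

By (2) and (4), only the partial sums of $\xi_i=g(X_i)$ need to be approximated. Scale so that $B=1$, and put $\tau=\sqrt n\rho$. Then $\tau\ge n^{1/q}$.

**Step 1: truncation.** Let $\bar\xi_i$ be the centered version of $\xi_i\mathbf 1\{\|\xi_i\|\le\tau\}$. Then
$$n\,\mathbb E\|\xi_1-\bar\xi_1\|^2\le\tau^2.\tag{12}$$
Indeed, the left side is at most $n\tau^{2-q}$ for finite $q$, and it vanishes for $q=\infty$.

Let $y$ denote either $\bar\xi_1$ or $(\bar\xi_1-\bar\xi_2)/\sqrt2$. In both cases $\|y\|\le2\tau$, the $L^q$ norm of $\|y\|$ is at most $2$, and $\operatorname{Cov}y\preceq\Sigma$. Define
$$w(x)=n\,x^\top(n\Sigma+4\tau^2I)^{-1}x.$$
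Then $w(x)\le n\|x\|^2/(4\tau^2)$ and $\mathbb Ew(y)\le d$. We claim that
$$\mathbb E\big[\|y\|^2w(y)\big]\le8\tau^2.\tag{13}$$
There are three cases.

- If $q\le4$, then $\tau^q=n$ and $n\mathbb E\|y\|^4\le16n\tau^{4-q}=16\tau^4$, which gives (13).
- If $q>4$ and $d\ge\sqrt n$, then $\tau^4=n$, and again $n\mathbb E\|y\|^4\le16\tau^4$.
- If $q>4$ and $d<\sqrt n$, put $b=(n/d^2)^{1/q}$, so that $\tau^2=b^2d$. The event $\|y\|\le2b$ contributes at most $4b^2d=4\tau^2$. Its complement is null if $q=\infty$, and otherwise contributes at most $4nb^{4-q}/\tau^2=4\tau^2$.

**Step 2: large eigenvalues.** Let $\mathcal E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $4\tau^2/n=4\rho^2$. Let $P$ and $P^\perp$ project onto $\mathcal E$ and $\mathcal E^\perp$.

For a unit vector $u\in\mathcal E$, the standard deviation of $\langle u,\xi_1\rangle$ exceeds $2\tau/\sqrt n$. By (12), truncation reduces it by at most half. So the covariance $\Gamma$ of $P\bar\xi_1$ satisfies $\Gamma\succeq\Sigma/4$ on $\mathcal E$, and hence
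$$(Px)^\top\Gamma^{-1}Px\le8w(x).$$
By (13), Proposition 1 applies to $(P\bar\xi_i)$ with $8\tau$ in place of $\tau$. It supplies Gaussian vectors $G_i$.

Given these, draw vectors $Z_i^{\mathcal E}$ so that the pairs $(G_i,Z_i^{\mathcal E})$ are i.i.d. centered Gaussian with the covariance of $(P\bar\xi_1,P\xi_1)$. Two applications of (I1) and (12) give
$$\mathbb E\big\|(P\xi_i-Z_i^{\mathcal E})_i\big\|_*\le C\tau L^{5/2}.$$

**Step 3: small eigenvalues.** Draw i.i.d. $\zeta_i'\sim\mathcal N(0,P^\perp\Sigma P^\perp)$ independently of everything else. Since $P$ commutes with $\Sigma$, the vectors $Z_i=Z_i^{\mathcal E}+\zeta_i'$ are i.i.d. $\mathcal N(0,\Sigma)$.

Put $\zeta_i=P^\perp\bar\xi_i$. Both $\zeta_i$ and $\zeta_i'$ have covariance at most $4\tau^2I/n$. Since $n\|P^\perp x\|^2\le8\tau^2w(x)$, (13) gives $n\mathbb E\|\zeta_1\|^4\le64\tau^4$. In the notation of Proposition 2, (12) gives $\sqrt n|\sigma-\sigma'|\le\tau$. Consequently,
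$$n\,\mathbb E\|\zeta_1'\|^4\le3n\sigma'^4\le24n(\sigma^4+\tau^4/n^2)\le C\tau^4.$$
Proposition 2 therefore yields a rotation $Q_0$ of $\mathcal E^\perp$ with $\mathbb E\|(\zeta_i-Q_0\zeta_i')_i\|_*\le C\tau L^2$. Replacing $\zeta_i$ by $P^\perp\xi_i$ costs at most $2\tau$.

Take $Q=I_{\mathcal E}\oplus Q_0$, add the bounds of Steps 2 and 3, and divide by $\sqrt n$. ∎

### A.5 Proof of Theorem 2

**Lemma A.1.** *Let $\gamma_1,\dots,\gamma_{4r}$ be independent standard Gaussian vectors in an $r$-dimensional subspace of a Euclidean space. With probability at least $1/2$, the following holds. For every orthonormal system of at most $2r$ vectors, and all integer combinations $y_1,\dots,y_{4r}$ of that system, $\max_a\|\gamma_a-y_a\|>c\sqrt r$.*

*Proof.* Let $0<c<1$, and let $G$ be the $4r\times r$ matrix of coordinates of the $\gamma_a$. By Markov's inequality, $\|G\|_{\rm HS}\le4r$ with probability at least $3/4$.

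Suppose that this bound holds and the conclusion fails. The integer coefficients, padded with zeros, form a matrix $A\in\mathbb Z^{4r\times2r}$ with $\|A\|_{\rm HS}\le6r$. Projecting the orthonormal system onto the subspace gives a $2r\times r$ matrix $R$ with $\|R\|_{\rm op}\le1$ and $\|G-AR\|_{\rm HS}\le2cr$.

By volume comparison in $\mathbb R^{8r^2}$, there are at most $C^{r^2}$ choices of $A$. The operator-norm unit ball has a $c$-net of size at most $(3/c)^{2r^2}$. For some $R'$ in this net, $\|G-AR'\|_{\rm HS}\le8cr$.

A fixed ball of radius $8cr$ in $\mathbb R^{4r^2}$ has volume, and hence Gaussian measure, at most $(Cc)^{4r^2}$. The union over $A$ and $R'$ therefore has probability at most $(Cc^2)^{r^2}$. This is at most $1/4$ for small $c$. ∎

For $r\le d$ and $0<\pi\le1$, put $b=\pi^{-1/q}$. Let $F_{r,\pi}$ give mass $\pi/(2r)$ to each of $\pm be_1,\dots,\pm be_r$ and mass $1-\pi$ to $0$. For the kernel $x+y$, we have $g(x)=x$ and $f=0$, and (A1) holds with $B=1$. Set $T_0=W_0=0$.

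**(i)** Take $r=1$ if $q\le4$, and $r=\min(d,\lfloor\sqrt n/2\rfloor)$ otherwise. Put $\ell=\lfloor n/(4r)\rfloor\ge\max(r,2)$, and use $F_{r,\pi}$ with $\pi=r/\ell\le8r^2/n$.

Over the first $4r$ blocks of length $\ell$, the increments of $\sqrt nW/b$ are independent standard Gaussian vectors in $\mathbb R^r$. The increments of $\sqrt nQ^\top T/b$ are integer combinations of $Q^\top e_1,\dots,Q^\top e_r$. By Lemma A.1, with probability at least $1/2$,
$$2\max_k\|T_k-QW_k\|\ge cb\sqrt{r/n}\ge c\,8^{-1/q}\,n^{1/q-1/2}r^{1/2-2/q}.$$
The right side is at least an absolute multiple of $\rho$.

**(ii)** Use $F_{r,\pi}$ with $r=\min(d,n)$ and $\pi=r/n$. Then $\sqrt nT_n/b\in\mathbb Z^r$, while $\sqrt nW_n/b$ is standard Gaussian in $\mathbb R^r$. Each Gaussian coordinate has expected distance at least $c$ from $\mathbb Z$. Since $\|x\|\ge r^{-1/2}\sum_j|x_j|$, we get
$$\mathbb E\|T_n-W_n\|\ge cb\sqrt{r/n}=c(r/n)^{1/2-1/q}.$$

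**(iii)** Averaging over the $2p$ values of $X_2$ gives
$$\mathbb Eh(\pm e_j,X_2)=\operatorname{vec}\{(p-1)e_je_j^\top+I\}/(2p).$$
Hence $g(\pm e_j)=b\operatorname{vec}(e_je_j^\top-I/p)$, where now $b=(p-1)/(2p)\ge1/4$. The matrix $\Sigma$ is $b^2/p$ times the projection onto the traceless diagonal matrices, a space of dimension $r=p-1$.

Consider $4r$ blocks of length $p$, which fit because $4rp\le n$. The block sums of $g(X_i)/b$ are integer combinations of $p\le2r$ orthonormal vectors. The block sums of $Z_i/b$ are standard Gaussian. As in (i), Lemma A.1 gives an expected error of at least $cn^{-1/4}$ for the linear part of (2). By (4), the degenerate part changes this by at most $C\sqrt{L/n}$. ∎

### A.6 Proof of Theorem 3

Write $g_i=g(X_i)$, $\widetilde\Sigma=n^{-1}\sum_ig_ig_i^\top$ and $\epsilon=Bn^{-1/4}$. We have
$$\widehat g_i-g_i=\frac1{n-1}\sum_{j\ne i}\{g_j+f(X_i,X_j)\}-(U_n-\theta),$$
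so $\mathbb E\|\widehat g_i-g_i\|^2\le C(B^2+D^2)/n$.

Given the data, draw i.i.d. centered Gaussian pairs $(\widehat Z_i,\widetilde Z_i)$ whose covariance is the empirical second-moment matrix of the pairs $(\widehat g_j,g_j)$. By (I1), their scaled partial sums differ by at most $C(B+D)/\sqrt n$ in expected uniform norm. It remains to approximate $\widetilde Z$.

Put $\delta=\|\widetilde\Sigma-\Sigma\|_{\rm HS}$, so that $\mathbb E\delta^2\le\epsilon^4$. Let $P$ project onto the span of the eigenvectors of $\Sigma$ with eigenvalues above $\epsilon^2$. Let $\Sigma_1$ and $\widetilde\Sigma_1$ be the compressions of $\Sigma$ and $\widetilde\Sigma$ to this space.

Represent $P\widetilde Z_i=\widetilde\Sigma_1^{1/2}\gamma_i$ with conditionally i.i.d. standard Gaussian $\gamma_i$, and set $PZ_i=\Sigma_1^{1/2}\gamma_i$. If $u$ and $v$ are eigenvectors of $\widetilde\Sigma_1$ and $\Sigma_1$, with eigenvalues $\tilde\lambda$ and $\lambda$, then
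$$u^\top(\widetilde\Sigma_1-\Sigma_1)v=(\tilde\lambda^{1/2}+\lambda^{1/2})\,u^\top(\widetilde\Sigma_1^{1/2}-\Sigma_1^{1/2})v.$$
Thus $\|\widetilde\Sigma_1^{1/2}-\Sigma_1^{1/2}\|_{\rm HS}\le\delta/\epsilon$. By (I1), this subspace contributes at most $2\epsilon$.

Draw the $P^\perp Z_i$ independently. Conditionally on the data, apply Proposition 2 to $P^\perp\widetilde Z_i$ and $P^\perp Z_i$ with
$$\tau=\sqrt n\,(\epsilon^2+\delta)^{1/2}+2n^{1/4}(\operatorname{Tr}\widetilde\Sigma+\operatorname{Tr}\Sigma)^{1/2}.$$
We have $\mathbb E\tau\le C\sqrt n\,\epsilon$. Also,
$$\mathbb E|\sigma-\sigma'|\le\mathbb E\big|\operatorname{Tr}\{P^\perp(\widetilde\Sigma-\Sigma)\}\big|^{1/2}\le\epsilon,$$
because the trace is a centered average with variance at most $B^4/n$. After scaling, this subspace contributes at most $C\epsilon L^2$. ∎

### A.7 Proof of Corollary 1

Put $\mathcal B_k=2\{W_k-(k/n)W_n\}$, $\mathcal T^0=\max_{2\le k\le n-2}\|\mathcal B_k\|$ and $\varepsilon_n=Bn^{-1/4}L^{5/2}$. The CUSUM vector defining $\mathcal T_n$ equals
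$$\frac2{\sqrt n}\Big\{\sum_{i\le k}g_i-\frac kn\sum_{i\le n}g_i+\frac{n-k}n\,\frac{M_k}{k-1}-\frac kn\,\frac{M_k^*}{n-k-1}\Big\},$$
where $M_k^*=\sum_{k<i<j\le n}f(X_i,X_j)$. Apply Theorem 1, and apply (4) to the sample and to its reversal. By rotation invariance, the Wasserstein-1 distance between the laws of $\mathcal T_n$ and $\mathcal T^0$ is $O(\varepsilon_n)$. By Theorem 3, the same holds in expectation for the conditional law of $\widehat{\mathcal T}_n$.

Write $\lambda=\|\Sigma\|_{\rm op}$ and $s^2=\operatorname{Tr}\Sigma$, so that $\lambda\le s^2\le B^2$. By (3), we can choose $\eta$ with $\varepsilon_n\ll\eta\ll\lambda/(BL)$. In particular, $\eta=o(s)$. We claim that
$$\sup_x\mathbb P(x<\mathcal T^0\le x+\eta)\to0.\tag{14}$$

The variables $\mathcal T^0/s$ are tight in $(0,\infty)$. Tightness at infinity follows from (I1). Tightness at zero follows from the Gaussian bound $\mathbb Ee^{-t\|Y\|^2}\le(1+2t\mathbb E\|Y\|^2)^{-1/2}$, applied to $Y=\mathcal B_{\lfloor n/2\rfloor}$. It therefore suffices to consider $as\le x\le s/a$ for a small fixed $a$, and to let $a\to0$ at the end.

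By (I1), the probability that $\|\mathcal B_k\|>x$ for some $k$ within $a^3n$ of either endpoint is at most $Ca$. For the remaining $k$, write $\|\mathcal B_k\|^2=\lambda\beta_k^2+r_k^2$, where $\sqrt\lambda\beta_k$ is the coordinate along a leading eigenvector. The process $\beta$ is Gaussian and independent of $(r_k)$, and $\operatorname{Var}\beta_k\ge a^3$. Put
$$b_k=\{(x^2-r_k^2)_+/\lambda\}^{1/2},\qquad\Delta=\{(2x\eta+\eta^2)/\lambda\}^{1/2}.$$
If the maximum of $\|\mathcal B_k\|$ over these $k$ lies in $(x,x+\eta]$, then $0\le\max_k(|\beta_k|-b_k)\le\Delta$.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) concerns $N\ge2$ centered jointly Gaussian variables $Y_j$ with variances at least $v$. It states that $\mathbb P\{0\le\max_j(Y_j-b_j)\le\Delta\}\le C\Delta\sqrt{(\log N)/v}$ for all constants $b_j$. Applied to $(\pm\beta_k)$, conditionally on $(r_k)$, it gives the bound $Ca^{-3/2}\Delta\sqrt L$. This tends to zero by the choice of $\eta$, which proves (14).

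The Kolmogorov distance of any law from that of $\mathcal T^0$ is at most their Wasserstein-1 distance divided by $\eta$, plus the supremum in (14). It therefore tends to zero for $\mathcal T_n$, and in probability for the conditional law of $\widehat{\mathcal T}_n$. For each small $u>0$, it follows that $\widehat q_{1-\alpha}$ lies between the $(1-\alpha\pm u)$-quantiles of $\mathcal T^0$ with probability tending to one. Since $\mathcal T^0$ has no atoms, the rejection probability tends to $\alpha$. ∎
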